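# Sharp Sample Thresholds for Reverse Influence Sampling, with Polynomial-Time Optimality under the Noisy XOR Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading constant in the number of reverse-reachable (RR) sets needed for influence maximization, for algorithms that see the network only through RR sets and may use any stopping rule. Consider $n$ nodes and $k=\lceil n^\gamma\rceil$ seeds, with $0<\gamma<1$ fixed. Count RR sets in units of $k\ln(n/k)\cdot n/\mathit{OPT}$, and let $I(x)=x-1-\ln x$. With unlimited computation, the threshold for approximation ratio $\alpha\in(0,1)$ is $1/I(\alpha)$ units. For $\alpha<1-1/e$, a new algorithm that stores no RR sets attains $1/I(\ln\frac1{1-\alpha})$ units in polynomial time. If noisy 4-XOR is hard below its conjectured threshold, no polynomial-time algorithm has a smaller constant at any such $\alpha$.

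## 1 Introduction

The IMM algorithm of Tang et al. [2] uses its RR sets both to decide when to stop sampling and to select seeds. Chen [1] observes that its analysis applies a fixed-length guarantee at a random stopping time. He gives two repairs, each of which draws more RR sets, and asks whether a cheaper one exists.

In this paper we study the question behind that one: over all stopping rules and all selection procedures, how few RR sets suffice? For budgets $k=\lceil n^\gamma\rceil$ and algorithms that access the network only through RR sets, we find the exact leading constant at every approximation ratio.

The answer depends on whether polynomial time is required. At ratio $1-1/e-\varepsilon$, the constant of IMM is at least $2(1-1/e)/\varepsilon^2$. We give a polynomial-time algorithm with constant $(2/e^2+O(\varepsilon))/\varepsilon^2$, and prove it optimal under the noisy 4-XOR hypothesis. With unlimited computation, the constant stays below $11.1$ for every $\varepsilon>0$. Under the hypothesis, therefore, the factor $\varepsilon^{-2}$ is entirely a cost of efficient computation.

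### 1.1 Background and Related Work

Kempe et al. [3] formulate influence maximization: choose $k$ seeds $S$ in an $n$-node network to maximize the expected number $\sigma(S)$ of activated nodes. The problem contains maximum coverage, so any constant ratio above $1-1/e$ is NP-hard [12].

Borgs et al. [4] introduce reverse influence sampling (RIS). TIM [5], IMM [2], SSA/D-SSA [6] (see the corrections in [7]) and OPIM-C [8] refine the rule that decides how many RR sets to draw. Seddighin [9] and Zhang [10] recently remove the factor $k$ from the running time by truncating the reverse searches. The standard sufficient sample size, also used in [10], has order $\varepsilon^{-2}k\ln(n/k)\,n/\mathit{OPT}$. Sadeh et al. [11] bound a different resource, the number of full simulations. We know of no published matching lower bound on the number of RR sets for general polynomial-time algorithms.

Our algorithm draws on several known ideas. Karimi et al. [13] and Si Salem et al. [14] optimize concave relaxations of coverage by stochastic and online methods. The relaxation $1-e^{-y}$ appears in the convex rounding of Dughmi et al. [15]. Our potential function is that of Winnow [16], and stopping when an accumulated score reaches a threshold follows Dagum et al. [17]. What is new is the update rule, together with an inequality that yields both the optimal constant and the stopping rule.

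Hardness assumptions on random constraint systems go back to Feige [18] and Alekhnovich [19]. They are used to separate sample complexity from efficient sample complexity in, for example, [22, 23]. Our reduction borrows the passage from parities to conjunctions from [18], and its colors play the role of the partition systems in [12].

## 2 Description of the Problem and the Results

### 2.1 Brief Description of RR Algorithms

In a triggering model [3] on node set $V$, an RR set $R$ consists of the nodes that reach a uniformly random root in a random live-edge graph. A set $S$ *covers* $R$ if $S\cap R\ne\emptyset$, and this happens with probability $\sigma(S)/n$ [4]. Our algorithms use only this identity. We write

$$\mathit{OPT}=\max_{|S|\le k}\sigma(S),\qquad \Lambda=k\ln\frac nk,\qquad I(x)=x-1-\ln x,\qquad y_\alpha=\ln\frac1{1-\alpha}.$$

Note that $y_\alpha<1$ exactly when $\alpha<1-1/e$.

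An *RR algorithm* is given $V$ and $k$. It reads independent RR sets until it decides to stop, and then outputs at most $k$ seeds. It has no other access to the network.

Fix $\gamma\in(0,1)$ and let $k=\lceil n^\gamma\rceil$. An RR algorithm has *rate $c$ at ratio $\alpha$* if the following holds on every network with $n$ sufficiently large: with probability at least $2/3$, it reads at most $c\Lambda n/\mathit{OPT}$ RR sets and outputs $S$ with $\sigma(S)\ge\alpha\,\mathit{OPT}$. Let $c_{\rm all}(\alpha)$ be the infimum of the rates of all RR algorithms. Let $c_{\rm poly}(\alpha)$ be the infimum over those that run in time polynomial in $n$.

### 2.2 Summary of the Results

An instance of noisy 4-XOR on $\nu$ variables is a list of equations. Each has an independent, uniformly random tuple $(i_1,\dots,i_4)$ of distinct indices and a right-hand side $d\in\mathbb F_2$. In the *null* case, the right-hand sides are independent and uniform. In the *planted* case, a secret $\phi\in\mathbb F_2^\nu$ is uniform, and $d=\phi_{i_1}+\dots+\phi_{i_4}$, flipped independently with probability $\eta$.

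**Noisy 4-XOR hypothesis.** For all constants $\kappa,\eta\in(0,1/2)$, every randomized polynomial-time algorithm given $\lceil\nu^{2-\kappa}\rceil$ equations distinguishes the two cases with advantage $o(1)$.

This is the arity-four case of the usual conjecture on sparse learning parity with noise. Known polynomial-time algorithms need about $\nu^2$ equations [20, 23], and sum-of-squares lower bounds match this exponent [21].

**Theorem 1.** *Fix $\gamma\in(0,1)$ and let $k=\lceil n^\gamma\rceil$.*

*(a) For $0<\alpha<1$, we have $c_{\rm all}(\alpha)=1/I(\alpha)$.*

*(b) For $0<\alpha<1-1/e$, we have $c_{\rm poly}(\alpha)\le1/I(y_\alpha)$.*

*(c) Under the noisy 4-XOR hypothesis, equality holds in (b), and hence $c_{\rm poly}(1-1/e)=\infty$.*

The upper bounds hold in every triggering model and with any inverse-polynomial failure probability. The lower bounds hold already for bipartite independent cascade networks in which every edge has probability one. Part (b) follows from Theorem 2 below, which applies to all $n$ and $k$.

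### 2.3 Treatment of the Probability Space

As in [1], we draw one i.i.d. sequence $R_1,R_2,\dots$ in advance and let the algorithm read a prefix of random length $\tilde\theta$. We never apply a fixed-length statement at $\tilde\theta$. Our upper bounds use inequalities that hold on every sequence, a maximal inequality for supermartingales, and the following bound on hitting times (cf. [24]).

**Lemma 1.** *Let $T$ be the time of the $H$-th success in independent trials with success probability $p>0$. Then $\Pr\{T\ge xH/p\}\le e^{-HI(x)}$ for $x>1$, and $\Pr\{T\le xH/p\}\le e^{-HI(x)}$ for $0<x<1$.*

*Proof.* For $r<1$, a geometric variable $X$ with mean $1/p$ satisfies $\mathbb E e^{rpX}=p/(e^{-rp}-1+p)\le1/(1-r)$. So $\mathbb E e^{rpT}\le(1-r)^{-H}$. Apply Markov's inequality with $r=1-1/x$. ∎

We will use that $I(1\pm\xi)\ge\xi^2/3$ for $0<\xi\le1/2$.

In our lower bounds, we reveal the longest prefix that the algorithm is allowed to read. This handles all stopping rules at once.

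## 3 Algorithms Attaining the Thresholds

### 3.1 Algorithm 1: Racing Candidate Seed Sets

Let $\mathcal F$ be a family of nonempty seed sets. The procedure $\mathrm{Race}(\mathcal F,H)$ reads RR sets until some member of $\mathcal F$ has covered $H$ of them, and returns that member.

**Lemma 2.** *Let $p'=\max_{S\in\mathcal F}\sigma(S)/n$, $0<\xi\le1/2$ and $0<x<1$. Except with probability $e^{-H\xi^2/3}+|\mathcal F|e^{-HI(x)}$, the race reads at most $(1+\xi)H/p'$ RR sets and returns $S$ with $\sigma(S)/n\ge xp'/(1+\xi)$.*

*Proof.* By Lemma 1, the best member finishes by time $(1+\xi)H/p'$, except with probability $e^{-H\xi^2/3}$. For a member with covering probability $p''<xp'/(1+\xi)$, this time is less than $xH/p''$. Such a member finishes by then with probability at most $e^{-HI(x)}$. Take a union bound. ∎

Now let $\mathcal F$ contain all $k$-sets, and take $x=(1+\xi)\alpha<1$ and $H=\lceil(1+\xi)\Lambda/I(x)\rceil$. Since $\ln\binom nk\le\Lambda+k=(1+o(1))\Lambda$, the failure probability is $e^{-\Omega(\Lambda)}$. Letting $\xi\to0$ gives $c_{\rm all}(\alpha)\le1/I(\alpha)$.

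### 3.2 Algorithm 2: Reweighting with a Score Threshold

Fix $0<\alpha<1-1/e$ and define

$$\mu=\frac{y_\alpha e^{-y_\alpha}}{1-y_\alpha},\qquad A=\alpha+\mu I(y_\alpha),\qquad B=e^{A/\mu},\qquad 
g(y)=\begin{cases}B&0\le y<1/B,\\ 1/y&1/B\le y\le1,\\ 1&y>1.\end{cases}$$

Given an accuracy $\xi$ and a failure probability $\delta$, set

$$J=\Big\lceil\frac{2\ln(5/\delta)}{\alpha\xi}\Big\rceil,\qquad H_0=\Big\lceil\frac{3\ln(5J/\delta)}{\xi^2}\Big\rceil,\qquad H=\Big\lceil\max\Big\{\frac{\Lambda}{I(y_\alpha)},\frac{H_0}\alpha\Big\}\Big\rceil.$$

For a vector $x$ indexed by $V$, write $x(R)=\sum_{v\in R}x(v)$. The algorithm is as follows.

1. Set $w(v)=1$ for every node, and set the score $G_0=0$.
2. For $i=1,2,\dots$:
   - let $x_i=k\,w/w(V)$, read $R_i$, and let $y=x_i(R_i)$;
   - set $G_i=G_{i-1}+1-e^{-y}$;
   - multiply $w(v)$ by $g(y)$ for each $v\in R_i$, and discard $R_i$;
   - if $G_i\ge\alpha H$, set $\tilde\theta=i$ and leave the loop.
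3. Let $\bar x$ be the average of $x_1,\dots,x_{\tilde\theta}$. Form $J$ candidates, each from $k$ independent draws from $\bar x/k$.
4. Race the candidates with threshold $H_0$ on new RR sets, and return the winner.

The algorithm needs no estimate of $\mathit{OPT}$.

**Theorem 2.** *Let $1\le k\le n$, $0<\alpha<1-1/e$, $0<\xi\le1/8$ and $0<\delta<1/2$. In any triggering model, with probability at least $1-\delta$, Algorithm 2 returns $S$ with $\sigma(S)\ge(1-6\xi)\alpha\,\mathit{OPT}$ after reading at most*

$$\frac n{\mathit{OPT}}\left(\frac{(1+\xi)\Lambda}{I(y_\alpha)}+O\Big(\frac1{\alpha\xi^2}\ln\frac1{\alpha\xi\delta}\Big)\right)$$

*RR sets. It stores $O(n+Jk)$ numbers. It spends $O(|R|)$ arithmetic operations on each RR set $R$ in step 2, and $O(J|R|)$ in step 4.*

The proof begins with an inequality in one variable.

**Lemma 3.** *For all $y\ge0$ and $\iota\in\{0,1\}$,*

$$1-e^{-y}+\mu\big(\iota\ln g(y)-(g(y)-1)y\big)\ge A\iota.\tag{1}$$

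*Proof.* Since $\mu\ln g(y)\le\mu\ln B=A$, the case $\iota=1$ implies the case $\iota=0$. So let $\iota=1$.

Put $h(y)=1-e^{-y}+\mu I(y)$. On $(0,1)$, the derivative $h'(y)$ has the sign of $ye^{-y}/(1-y)-\mu$. This expression is increasing and vanishes at $y_\alpha$. Hence $h\ge h(y_\alpha)=A$ on $(0,1]$.

For $1/B\le y\le1$, the left side of (1) equals $h(y)\ge A$. For $y>1$, it equals $1-e^{-y}\ge h(1)\ge A$. On $[0,1/B]$ it is a concave function of $y$, with values $A$ and $h(1/B)\ge A$ at the endpoints. ∎

**Lemma 4.** *Let $R_1,R_2,\dots$ be any sequence of subsets of $V$, and let $|S|=k$. Let $C_i$ be the number of sets among $R_1,\dots,R_i$ covered by $S$. Then the updates in step 2 satisfy $G_i\ge AC_i-\mu\Lambda$ for every $i$.*

*Proof.* Let $\Phi_i=\sum_{v\in S}\ln x_i(v)$. Then $\Phi_1=-\Lambda$. Since $x_i(S)\le k$, the AM–GM inequality gives $\Phi_i\le0$ for all $i$.

Let $y=x_i(R_i)$ and $\iota=C_i-C_{i-1}$. Since $g\ge1$,

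$$\Phi_{i+1}-\Phi_i=|S\cap R_i|\ln g(y)-k\ln\Big(1+\frac{(g(y)-1)y}{k}\Big)\ge\iota\ln g(y)-(g(y)-1)y.$$

By Lemma 3,

$$(G_i-G_{i-1})+\mu(\Phi_{i+1}-\Phi_i)\ge A(C_i-C_{i-1}).\tag{2}$$

Summing (2) proves the lemma. ∎

*Proof of Theorem 2.* Let $p=\mathit{OPT}/n$, and fix an optimal set of size $k$.

*The stopping time.* Let $T^*$ be the time at which this set covers its $H$-th RR set. If the loop is still running at that time, Lemma 4 gives

$$G_{T^*}\ge\alpha H+\mu\big(I(y_\alpha)H-\Lambda\big)\ge\alpha H.$$

Thus $\tilde\theta\le T^*$ on every sequence. By Lemma 1, except with probability $\delta/5$,

$$\tilde\theta\le(1+\xi)H/p.\tag{3}$$

*The fractional solution.* Define the concave function $F(x)=\mathbb E_R[1-e^{-x(R)}]$. Given the past, the increment $G_i-G_{i-1}$ lies in $[0,1]$ and has mean $F(x_i)$. Therefore

$$\exp\Big(\xi G_i-(e^\xi-1)\sum_{j\le i}F(x_j)\Big)$$

is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, except with probability $\delta/5$ it stays below $5/\delta$ at all times, including $\tilde\theta$. Since $\ln(5/\delta)\le\xi^2\alpha H$, we obtain

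$$\begin{aligned}
F(\bar x)&\ge\frac1{\tilde\theta}\sum_{i\le\tilde\theta}F(x_i)&&\{\text{concavity}\}\\
&\ge\frac{\xi}{e^\xi-1}\cdot\frac{(1-\xi)\alpha H}{\tilde\theta}&&\{G_{\tilde\theta}\ge\alpha H\}\\
&\ge(1-\xi)^3\alpha p.&&\{\text{Eq. (3)}\}
\end{aligned}$$

*Rounding.* A candidate misses a given set $R$ with probability $(1-\bar x(R)/k)^k\le e^{-\bar x(R)}$. So its expected spread is at least $nF(\bar x)$. Its spread never exceeds $\mathit{OPT}$. Hence it reaches $(1-\xi)^4\alpha\,\mathit{OPT}$ with probability at least $\xi(1-\xi)^3\alpha\ge\alpha\xi/2$. Except with probability $\delta/5$, one of the $J$ candidates does so.

Condition on the candidates and apply Lemma 2 with $x=1-\xi$. Except with probability $2\delta/5$, the race reads at most $2H_0/(\alpha p)$ RR sets and returns a set of spread at least $(1-\xi)^6\alpha\,\mathit{OPT}$. Together with (3), this proves the ratio and the sample bound.

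*Resources.* Maintain $w(V)$ and the running sum of $1/w(V)$. Between two changes of $w(v)$, the contribution to $\sum_i x_i(v)$ is $k\,w(v)$ times the increase in this running sum. It can be added when $w(v)$ changes and once at the end. For the race, store at each node the list of candidates that contain it. ∎

To deduce Theorem 1(b), apply Theorem 2 with $\alpha/(1-6\xi)$ in place of $\alpha$ and with $\delta$ inverse-polynomial in $n$. For fixed $\xi$, the second term of the bound is $o(\Lambda)$. Now let $\xi\to0$.

Exact real arithmetic is not needed for this. We may abort after $n^2$ RR sets, and round multipliers and scores to $O(\log n)$ bits so that (2) holds up to $n^{-3}$. The total error is $o(1)$, which is absorbed by increasing $H$ by one.

### 3.3 Numerical Comparison

With high probability, IMM draws at least $\lambda^*/\mathit{OPT}$ RR sets, where $\lambda^*=(2(1-1/e)+o(1))\,n\Lambda/\varepsilon^2$ in our regime [1, 2]. At $\alpha=1-1/e-\varepsilon$ we have $y_\alpha=1-\ln(1+e\varepsilon)$, so $1/I(y_\alpha)=(2/e^2+O(\varepsilon))/\varepsilon^2$. The table lists these leading constants. They are values of the formulas, not measurements.

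| $\varepsilon$ | IMM (at least) | $1/I(y_\alpha)$ | $1/I(\alpha)$ |
|---|---|---|---|
| 0.1 | 126 | 28.9 | 6.1 |
| 0.05 | 506 | 113 | 8.1 |
| 0.01 | 12,600 | 2,730 | 10.3 |

## 4 Lower Bounds for All Stopping Rules

### 4.1 Test Networks

Fix constants $s,\rho\in(0,1)$ and integers $q,\Delta\ge1$ and $M\ge2$. Let

$$t=\Big\lfloor\frac{\ln(n/2k)}{\ln(eqM)}\Big\rfloor,\qquad a=kt,\qquad\text{so that}\qquad t\to\infty,\quad\Lambda=(1+o(1))\,a\ln(eqM).\tag{4}$$

A *frame* consists of $T\le n/2$ targets and $qa$ groups, where group $j$ is attached to a set $X_j$ of at most $\Delta$ targets. The random *test network* on a frame is built in three steps.

1. Each group has $M$ *atoms*. Each atom is independently marked *heavy* with probability $1/M$, and *light* otherwise.
2. An atom of group $j$ contains each target of $X_j$ independently, with probability $s$ if it is heavy and $\rho s$ if it is light.
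3. The groups are divided, in order, into $k$ blocks of $qt$ groups. For every choice of $t$ atoms from one block there is a source node. It has an edge of probability one to every target in these atoms.

There are $k\binom{qtM}{t}\le k(eqM)^t\le n/2$ sources. We add isolated nodes to reach $n$ nodes in total.

A seed set *uses* the atoms of its sources, so it uses at most $a$ atoms. Conversely, any family with at most $t$ atoms per block is contained in the atoms used by some $k$ seeds.

The first lemma says that light atoms cover no more than independent random sets would.

**Lemma 5.** *Let $\beta>0$ satisfy $\beta^2T\ge a\ln(eqM)$. With probability $1-o(1)$, whatever the heavy atoms contain, every seed set $S$ of size at most $k$ satisfies*

$$\sigma(S)\le k+\Delta\cdot\#\{\text{heavy atoms used by }S\}+T\big(1-(1-\rho s)^{a\Delta/T}+\beta\big).$$

*Proof.* Condition on the marks, and fix a family of at most $a$ light atoms. For a target $v$, let $m_v$ count the members whose group is attached to $v$. Then $\sum_v m_v\le a\Delta$. The targets are covered independently, with probabilities $1-(1-\rho s)^{m_v}$.

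By concavity, the expected number covered is at most $T(1-(1-\rho s)^{a\Delta/T})$. By Hoeffding's inequality, an excess of $\beta T$ has probability at most $e^{-2\beta^2T}\le(eqM)^{-2a}$. There are at most $(eqM)^a$ families, so a union bound applies. Finally, the seeds themselves contribute at most $k$, and each heavy atom contributes at most $\Delta$. ∎

The second lemma says that heavy atoms cannot be located from a short prefix. Define

$$K(s,\rho)=\ln\frac1\rho+\frac{1-s}{s}\ln\frac{1-s}{1-\rho s}.$$

This is the relative entropy of Bernoulli$(s)$ from Bernoulli$(\rho s)$, divided by $s$. It tends to $I(\rho)$ as $s\to0$.

**Lemma 6.** *Suppose $c'>0$ and $c'K(s,\rho)<1$. There is $\tau>0$, depending only on $c'$, $s$ and $\rho$, with the following property. On the test network of any frame, an RR algorithm that reads at most*

$$\theta=\Big\lfloor\frac{c'n\ln M}{s\Delta}\Big\rfloor\tag{5}$$

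*RR sets outputs a set that uses at most $3qaM^{-\tau}$ heavy atoms in expectation.*

*Proof.* Choose $\zeta>0$ with $c'K(s,\rho)\le1-3\zeta$, and let

$$\psi(r)=s\rho^{-r}+(1-s)\Big(\frac{1-s}{1-\rho s}\Big)^r.$$

This function is convex, with $\psi(0)=1$ and $\psi'(0)=sK(s,\rho)>0$. So we can fix $r\in(0,1]$ with $0\le c'(\psi(r)-1)/s\le r(1-2\zeta)$.

Reveal the algorithm's coins and the roots of all of $R_1,\dots,R_\theta$. For each root that is a target, also reveal which atoms contain it. These data determine the RR sets, and hence the output.

For an atom $u$, let $Z_u$ be the likelihood ratio, heavy against light, of its revealed entries. The atoms are independent. So, given the data, $u$ is heavy with probability $Z_u/(Z_u+M-1)\le2Z_u/M$. Among the used atoms with $Z_u\le M^{1-\zeta}$, the expected number of heavy ones is therefore at most $2aM^{-\zeta}$.

The number of revealed entries of $u$ is dominated by a Binomial$(\theta,\Delta/n)$ variable. Hence

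$$\mathbb E[Z_u^r\mid u\text{ heavy}]\le\exp\big(\theta\Delta(\psi(r)-1)/n\big)\le M^{r(1-2\zeta)}.$$

By Markov's inequality, a heavy atom has $Z_u>M^{1-\zeta}$ with probability at most $M^{-r\zeta}$. The expected number of heavy atoms is $qa$, so the expected number with $Z_u>M^{1-\zeta}$ is at most $qaM^{-r\zeta}$. Add the two bounds and take $\tau=r\zeta$. ∎

### 4.2 The Lower Bound with Unlimited Computation

We now complete the proof of Theorem 1(a). Let $0<c<1/I(\alpha)$. Choose $\rho<\alpha$, a small $s$, some $c'>c$ and a small $\beta$ such that

$$c'K(s,\rho)<1,\qquad \frac{\rho s}{1-\rho s/2}+3\beta<\alpha s.$$

Let $q=2$. Take $M$ so large that $c\ln(2eM)<c'\ln M$ and $6M^{-\tau}/\beta<1/10$, and let $\Delta=\lceil\beta^{-2}\ln(2eM)\rceil$. Use the frame in which every group has $\Delta$ targets of its own, so that $T=2a\Delta$.

A group contains a heavy atom with probability at least $1-1/e>1/2$. So each block has $t$ such groups with probability $1-o(1)$. Take one heavy atom from each of up to $t$ such groups per block. By the law of large numbers, $\mathit{OPT}\ge(1-o(1))as\Delta$ with probability $1-o(1)$. In that event, (4) shows that $c\Lambda n/\mathit{OPT}\le\theta$, with $\theta$ as in (5).

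Cut off any given algorithm after $\theta$ RR sets, letting it output the empty set if it has not stopped. By Lemma 6 and Markov's inequality, its output $S$ uses at most $\beta a$ heavy atoms with probability at least $9/10$. Lemma 5 and the inequality $1-\sqrt{1-x}\le x/(2-x)$ then give, except with probability $o(1)$,

$$\sigma(S)\le k+a\Delta\Big(\frac{\rho s}{1-\rho s/2}+3\beta\Big)<\alpha\,\mathit{OPT},$$

where we used $k=o(a)$. Averaged over the test network, the algorithm therefore succeeds within its sample allowance with probability at most $1/10+o(1)$. It does not have rate $c$. ∎

### 4.3 The Lower Bound in Polynomial Time

In the frame above, light atoms from different groups never overlap, so they achieve ratio about $\rho$. For Theorem 1(c) we use a crowded frame, with $T\approx as\Delta$. By Lemma 5, light atoms then cover only about a $1-e^{-\rho}$ fraction of the targets. This falls short of $\alpha$ whenever $\rho<y_\alpha$, which is why $I(y_\alpha)$ replaces $I(\alpha)$.

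The difficulty is that independent heavy atoms would overlap as well. We need heavy atoms that look independent, although some $a$ of them nearly partition the targets. We build them from a 4-XOR instance.

View an equation as a *hub* $(i_1,i_2)$ together with an *edge* $(i_3,i_4)$. With nearly $\nu^2$ equations, the edges contain many complete bipartite graphs $K_{b,b}$. Guessing the $2b$ variables of one such graph predicts $b^2$ hub values, and these predictions define a heavy atom.

In the null case the predictions are uniform, so Lemma 6 prevents any algorithm from finding heavy atoms. In the planted case, correct guesses agree on shared hubs and yield a near-partition, so a successful algorithm must find heavy atoms. Counting the heavy atoms in its output distinguishes the two cases. Since $2b\ll b^2$, the cost of guessing does not affect the leading constant. The appendix gives the full proof.

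## 5 Conclusion

For budgets $k=\lceil n^\gamma\rceil$, we have determined how many RR sets each approximation ratio requires, up to lower-order terms. The answer for unlimited computation is unconditional. The answer for polynomial time is attained by a simple reweighting algorithm, and its optimality rests on the noisy 4-XOR hypothesis. The stopping-time issue of [1] does not arise for this algorithm, because its main inequality holds on every prefix of every sequence.

Our lower bounds do not apply to algorithms that inspect the graph directly. It remains open whether the thresholds are smaller in the linear threshold model, and whether the existence of one-way functions would suffice for Theorem 1(c).

## References

[1] W. Chen. An issue in the martingale analysis of the influence maximization algorithm IMM. arXiv:1808.09363, 2018.

[2] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. SIGMOD, 2015.

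[3] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[4] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[5] Y. Tang, X. Xiao, Y. Shi. Influence maximization: near-optimal time complexity meets practical efficiency. SIGMOD, 2014.

[6] H. Nguyen, M. Thai, T. Dinh. Stop-and-stare: optimal sampling algorithms for viral marketing in billion-scale networks. SIGMOD, 2016.

[7] K. Huang, S. Wang, G. Bevilacqua, X. Xiao, L. Lakshmanan. Revisiting the stop-and-stare algorithms for influence maximization. PVLDB, 2017.

[8] J. Tang, X. Tang, X. Xiao, J. Yuan. Online processing algorithms for influence maximization. SIGMOD, 2018.

[9] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[10] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

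[11] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. ITCS, 2020.

[12] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[13] M. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: the case of coverage functions. NIPS, 2017.

[14] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis. Online submodular maximization via online convex optimization. arXiv:2309.04339, 2023.

[15] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC, 2011.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[17] P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. SIAM J. Comput., 2000.

[18] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

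[19] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[20] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS, 2015.

[21] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[22] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.

[23] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[24] S. Janson. Tail bounds for sums of geometric and exponential variables. Statist. Probab. Lett., 2018.

[25] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. Colloq. Math., 1954.

## Appendix

## A Detailed Proof of Theorem 1(c)

Let $0<\alpha<1-1/e$, and suppose a polynomial-time RR algorithm $\mathcal A$ has rate $c<1/I(y_\alpha)$ at ratio $\alpha$. We construct a distinguisher for noisy 4-XOR.

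We use the Kővári–Sós–Turán theorem [25]: for fixed $b$, a bipartite graph with $h$ vertices on each side and no copy of $K_{b,b}$ has $O(h^{2-1/b})$ edges.

### A.1 Parameters

Choose a rational $\rho<y_\alpha$ with $cI(\rho)<1$. Next choose $L=2^\ell$ large and put $s=1/L$. Then choose $\beta\in(0,1/100)$ small. Since $K(s,\rho)\to I(\rho)$ as $s\to0$, and $1-e^{-\rho}<\alpha$, we can arrange that

$$c':=\frac{c(1+2\beta)}{1-40\beta}<\frac1{K(s,\rho)},\qquad 1-(1-\rho/L)^L+3\beta<\alpha(1-40\beta).\tag{6}$$

Let $\tau$ be given by Lemma 6. For an integer $b$, set

$$\Delta=b^3,\qquad p_0=\tfrac14\beta^{b^2}L^{-2b^2},\qquad q=\lceil2/p_0\rceil,\qquad M=\big\lfloor e^{\beta^2b^3/(2L)}\big\rfloor.$$

As $b$ grows, $\ln q=O(b^2)$ and $\ln M=\Theta(b^3)$, while $\tau$ does not change. So we can fix $b$ with

$$\ln(eq)\le\beta\ln M,\qquad 3qLM^{-\tau}/\beta\le1/10.\tag{7}$$

Finally, let $D=\lceil2q^2L^2/\beta\rceil$, $\kappa=1/(4bD)$ and $\eta=\beta/\ell$. All of these are constants.

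Given $\nu$, let $n=\lfloor\nu^{(2-1/(2b))/\gamma}\rfloor$ and $k=\lceil n^\gamma\rceil$, and define $t$ and $a$ by (4). Set

$$N=\Big\lceil\frac{ab^2}{(1-\beta)L}\Big\rceil,\qquad m'=2qab^2,\qquad T=Nb.$$

Each of these is $\Theta(\nu^{2-1/(2b)}\log\nu)$. For large $\nu$ we have $a\Delta/L\le T\le n/2$.

### A.2 Vector-Valued Equations

Let $\Gamma=\mathbb F_2^\ell$. We work with instances whose secret values $\phi_i$ and right-hand sides lie in $\Gamma^b$. In the planted case, each of the $\ell b$ binary coordinates has its own secret and its own noise, and all coordinates share the same index tuples.

A constant advantage on such instances gives a constant advantage on binary instances, by a hybrid argument. Place the binary instance in a uniformly random coordinate. Fill the earlier coordinates with planted right-hand sides and the later ones with uniform bits. This divides the advantage by the constant $\ell b$.

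### A.3 The Distinguisher

**Step 1: hubs.** Take four disjoint classes of $h=\lfloor\nu/4\rfloor$ variables. Keep the equations whose four indices lie in the four classes, in order. Such an equation has hub $(i_1,i_2)$ and edge $(i_3,i_4)$. Looking only at hubs, choose a set $U$ of $N$ hubs that have at least $D$ equations each. Reject if this is impossible.

The number of equations at a given hub is binomial with mean $\Theta(\nu^{-\kappa})$. It is at least $D$ with probability $\Theta(\nu^{-\kappa D})$. These events are pairwise negatively correlated, because the counts are multinomial. By Chebyshev's inequality, $\Omega(\nu^{2-1/(4b)})$ hubs qualify with probability $1-o(1)$, which is more than $N$.

**Step 2: a list of equations.** Draw $m'$ hubs independently and uniformly from $U$. For each draw, append to a list the next unused equation among the first $D$ at that hub. If none is left, append a *dummy* equation with that hub, a uniform edge and a uniform right-hand side.

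The edges on the list are i.i.d. uniform and independent of the sequence of hubs. If $X$ is the number of draws of one hub, then

$$\mathbb E(X-D)_+\le\frac{\mathbb EX^2}{4D}\le\frac{2(2qL)^2}{4D}\le\beta.$$

So the expected number of dummies is at most $\beta N$.

**Step 3: groups.** Looking only at edges, delete each entry whose edge occurs earlier on the list. Then extract $qa$ edge-disjoint copies of $K_{b,b}$, one at a time, by exhaustive search. Reject if this is impossible. The $b^2$ equations of each copy form a group.

The expected number of deletions is at most $m'^2/h^2=o(m')$, and the extraction consumes $m'/2$ edges. So with probability $1-o(1)$, at least $m'/4\gg h^{2-1/b}$ distinct edges remain throughout. The Kővári–Sós–Turán theorem then supplies every copy. Since this step ignores hubs, the hubs of the grouped equations are i.i.d. uniform in $U$.

**Step 4: the network.** The targets are $U\times[b]$. If the hubs of group $j$ are distinct, let $X_j$ consist of the $b^3$ targets at these hubs. Otherwise let $X_j=\emptyset$.

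Each group independently guesses uniform values $\hat\phi_v\in\Gamma^b$ for the $2b$ vertices of its copy of $K_{b,b}$. Consider an equation $f$ of the group, with hub $u_f$, edge $(v,v')$ and right-hand side $d_f$. Give it an independent uniform *color* $\chi_f\in\Gamma$, and define its prediction

$$\hat z_f=d_f+\hat\phi_v+\hat\phi_{v'}\in\Gamma^b.$$

The *pattern* of group $j$ is

$$P_j=\{(u_f,i)\in X_j:\ f\text{ is in group }j\text{ and }\hat z_f(i)=\chi_f\}.$$

Build the test network on this frame with one change: the first heavy atom of group $j$, if there is one, is set to $P_j$.

**Step 5: decision.** Run $\mathcal A$ on RR sets of this network, allowing it the number $\theta$ in (5). Accept if it stops and its output uses more than $\beta a/L$ heavy atoms.

All steps take time polynomial in $\nu$. Steps 1 and 3 reject with probability $o(1)$, and below we condition on their success.

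### A.4 The Null Case

Each equation belongs to at most one group, and the right-hand sides are uniform and independent of all other choices. Thus, given the frame and the marks, each pattern $P_j$ contains each target of $X_j$ independently with probability $1/L=s$, and the patterns are independent of each other.

The network therefore has exactly the distribution of a test network. By Lemma 6, Markov's inequality and (7),

$$\Pr\{\text{accept}\}\le\frac{3qaM^{-\tau}}{\beta a/L}\le\frac1{10}.\tag{8}$$

### A.5 The Planted Case

**Claim.** *For large $\nu$, we have $\mathit{OPT}\ge(1-40\beta)T$ with probability at least $9/10$.*

*Proof.* Call the elements of $U\times\Gamma$ *slots*, and assign to equation $f$ the slot $(u_f,\chi_f)$. Scan the groups in order. A group is *eligible* if:

- it has a heavy atom;
- all its guesses equal the secret values;
- its hubs are distinct; and
- none of its slots belongs to a previously picked group.

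Pick an eligible group whenever its block has fewer than $t$ picks.

At most $ab^2\le(1-\beta)NL$ slots are ever taken. So, given the earlier groups, a group is eligible with probability at least

$$\tfrac12\cdot L^{-2b^2}\cdot\big(\beta^{b^2}-b^4/N\big)\ge p_0.$$

Since $qp_0\ge2$ and $t\to\infty$, each block receives $t$ picks with probability $1-o(1)$. The expected number of slots taken is therefore $(1-o(1))ab^2=(1-\beta-o(1))NL$.

Call a slot *served* if it is the slot of a non-dummy equation in a picked group. There are at most $\beta N$ dummies in expectation, so the expected fraction of unserved slots is at most $2\beta+o(1)$.

For a hub $u=(i_1,i_2)$, let $z_u=\phi_{i_1}+\phi_{i_2}$. If $f$ serves a slot at $u$, then $\hat z_f$ equals $z_u$ plus the noise of $f$. Hence the target $(u,i)$ lies in a picked pattern whenever the slot $(u,z_u(i))$ is served by an equation with no noise in its $i$-th symbol.

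The guesses are uniform, so the indicators of correct guesses are independent of $\phi$. The served slots and their equations are determined by these indicators, the index tuples, the hub draws, the colors and the marks. They are thus independent of $\phi$ and of the noise. Moreover, $z_u(i)$ is uniform in $\Gamma$, and a symbol is noisy with probability at most $\ell\eta=\beta$.

It follows that the expected fraction of targets outside the picked patterns is at most $3\beta+o(1)\le4\beta$. By Markov's inequality, this fraction is at most $40\beta$ with probability at least $9/10$. The picked patterns are atoms, at most $t$ per block, so some $k$ seeds reach all their targets. ∎

Lemma 5 also applies in the planted case. The light atoms are generated as in a test network, and by (7),

$$\beta^2T\ge a\beta^2b^3/L\ge2a\ln M\ge a\ln(eqM).$$

So with probability at least $9/10-o(1)$, the network satisfies the conclusions of both the Claim and Lemma 5. Fix such a network. By (4), (6) and (7), for large $\nu$,

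$$\frac{c\Lambda n}{\mathit{OPT}}\le\frac{c(1+\beta+o(1))\,a\ln M\cdot n}{(1-40\beta)\,as\Delta}\le\theta.$$

Thus, with probability at least $2/3$, algorithm $\mathcal A$ stops in time and outputs $S$ with $\sigma(S)\ge\alpha(1-40\beta)T$.

Suppose this $S$ used at most $\beta a/L$ heavy atoms. Then

$$\begin{aligned}
\sigma(S)&\le k+\beta a\Delta/L+T\big(1-(1-\rho/L)^{a\Delta/T}+\beta\big)&&\{\text{Lemma 5}\}\\
&\le T\big(1-(1-\rho/L)^L+3\beta\big)&&\{a\Delta\le LT,\ k=o(T)\}\\
&<\alpha(1-40\beta)T,&&\{\text{Eq. (6)}\}
\end{aligned}$$

which is a contradiction. So the distinguisher accepts with probability at least $\frac23\cdot\frac9{10}-o(1)>\frac12$.

Comparing with (8), its advantage is at least $2/5$. By Section A.2, this contradicts the noisy 4-XOR hypothesis. Therefore $c_{\rm poly}(\alpha)\ge1/I(y_\alpha)$.

Finally, $c_{\rm poly}$ is nondecreasing, and $I(y_\alpha)\to0$ as $\alpha\uparrow1-1/e$. Hence $c_{\rm poly}(1-1/e)=\infty$. ∎
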